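\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\Rs}{\mathscr{R}}
\newcommand{\Nn}{\mathscr{N}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ev}{\mathbf{e}_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\JB}{J_{\rm B}}
\newcommand{\JO}{J_{\rm O}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thmb}{Theorem}
\renewcommand{\thethmb}{B\arabic{thmb}}
\newtheorem{lemb}{Lemma}
\renewcommand{\thelemb}{B\arabic{lemb}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On Input Design for Regularized LTI System Identification:\\
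The Price of the Bayesian Criterion for Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input design for kernel-based regularized identification is usually based on
the Bayesian mean square error (MSE), because the true MSE depends on the
unknown impulse response. This paper determines, up to logarithmic factors,
how much this substitution can cost. We consider FIR models of order $n$,
periodic inputs of prescribed power, the trace of the MSE matrix, and an
impulse response drawn from the Gaussian prior defined by the kernel. The
Bayesian optimal input is compared with an oracle that sees the impulse
response before choosing the input and then uses the same estimator. For
every kernel, the oracle lowers the average MSE by a factor of at most
$O(n\log^2 n)$, and we construct kernels for which the factor is
$\Omega(n/\log^4 n)$. For diagonal kernels the factor is $O(\log^2 n)$ but not
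bounded, and for DC and TC kernels it is $O(\log^3 n)$, uniformly in the
hyperparameters, the number of data and the signal-to-noise ratio. In
addition, we treat the design for one given impulse response, such as a
preliminary estimate. Unless this response is below the noise level, an
impulsive input is optimal within the factor $3n^2$. For general kernels and
every fixed $\varepsilon>0$, it is NP-hard to approximate the optimal MSE
within $n^{2-\varepsilon}$.
\end{abstract}

\section{Introduction}

The kernel-based regularization method (KRM) estimates an impulse response by
least squares with a quadratic penalty that encodes prior knowledge
\citep{Pillonetto2010,Chen2012,Pillonetto2014}. The penalty reduces the
variance and introduces a bias. As a result, the mean square error (MSE) of
the estimate depends on the true system, even for a finite impulse response
(FIR) model, and it cannot be minimized over the input without knowing that
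system.

Existing input designs for KRM remove this dependence by averaging over the
prior. \citet{Fujimoto2018a} maximize a mutual information, and
\citet{Fujimoto2018b} minimize the posterior uncertainty of the frequency
response. \citet{Mu2018}, whose work is the starting point of this paper,
minimize scalar measures of the Bayesian MSE matrix. They show that for
periodic inputs of prescribed power the problem is convex in the input
autocorrelation. They also show that an impulsive input is optimal for
diagonal kernels, but in general not for the diagonal correlated (DC) and
tuned-correlated (TC) kernels. The recovery of the input from its
autocorrelation is developed further in \citet{Mu2022}.

These results solve the averaged problem, but they do not say how much is lost
by averaging. \citet[Remark~1]{Mu2018} mention an alternative, namely to insert
a preliminary estimate into the true MSE, and do not analyze it. For prediction
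error methods, the dependence of the optimal input on the true system has been
handled by robust design \citep{Rojas2007} and by adaptive design
\citep{Gerencser2017}. There it enters through the asymptotic covariance, and
it is absent for FIR models in white noise. In ill-posed inverse problems the
bias is again replaced by an average \citep{Haber2008}. We know of no earlier
bound on the gap between the two criteria for KRM.

In this paper, we compare the Bayesian $A$-optimal input with an oracle that
minimizes the true MSE separately for each system drawn from the prior. We
show that the largest possible ratio of their average errors lies between
$cn/\log^4 n$ and $Cn\log^2 n$, where $n$ is the order of the FIR model. Thus
the averaging can cost almost a factor $n$. For the kernels studied in
\citet{Mu2018} the cost is much smaller: at most $C\log^2 n$ for diagonal
kernels and $C\log^3 n$ for DC and TC kernels. The upper bounds hold for every
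number of data $N\ge n$ and every signal-to-noise ratio.

We also show that the tractability found in \citet{Mu2018} does not survive
without the averaging. For general kernels, the optimal value of the plug-in
design is NP-hard to approximate within $n^{2-\varepsilon}$. The exponent is
sharp, since an impulse attains the factor $3n^2$ whenever the given impulse
response is not below the noise level. Hardness results for $A$-optimal design
such as \citet{Nikolov2019} and \citet{Bansal2026} concern discrete feasible
sets. Here the feasible set is the polytope of \citet{Mu2018}, and the
difficulty comes from the criterion.

The proofs borrow three tools. The first is the representation of a ridge
smoother as an average of projections under determinantal sampling, see e.g.,
\citet{Derezinski2020}. The second is the bound of \citet{Warren1968} on sign
patterns of polynomials. The third is the theorem of \citet{Lueker1998} on
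random subset sums. It was used by \citet{Pensia2020} to encode a target
network by pruning a random one, and our choice of spectral lines plays a
similar role.

Section~\ref{sec:model} recalls the estimator, and Section~\ref{sec:problem}
defines the designs to be compared. General kernels are treated in
Section~\ref{sec:main} and special kernels in Section~\ref{sec:special}.
Section~\ref{sec:con} concludes. The proofs are given in Appendix~A, and the
auxiliary results in Appendix~B. Throughout, $c$ and $C$ denote positive
absolute constants whose values may change from line to line.

\section{Regularized FIR Model Estimation}
\label{sec:model}

Consider an FIR system of order $n\ge2$ with impulse response
$\theta\in\mathbb R^n$, observed at $N\ge n$ time instants:
\begin{equation}
Y=\Phi\theta+V,\qquad \Phi_{tk}=u_{t-k},\quad t=1,\dots,N,\quad k=1,\dots,n.
\end{equation}
The noise $V$ has zero mean and covariance $\sigma^2I$, and is independent of
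$\theta$ and of the input. Dividing the input and the output by $\sigma$, we
take $\sigma^2=1$. For a kernel matrix $P$, the regularized least squares
estimate is
\begin{equation}\label{eq:rls}
\widehat\theta=LY,\qquad L=P\Phi^T(\Phi P\Phi^T+I)^{-1}.
\end{equation}
The kernel matrix is fixed, and it is positive definite in all statements
below. Singular kernels occur only as intermediate steps in two proofs.

As in \citet{Mu2018}, the input is $N$-periodic and satisfies
$\sum_{t=0}^{N-1}u_t^2=\En$, where $\En>0$ is given. Define
\[
\cv(\omega)=[1,\cos\omega,\dots,\cos(n-1)\omega]^T,\qquad
\sv(\omega)=[0,\sin\omega,\dots,\sin(n-1)\omega]^T,
\]
and $\Omega_N=\{2\pi j/N:0\le j\le N/2,\ j\in\mathbb Z\}$. It is shown in
\citet[Section~4.3]{Mu2018} that the matrices $R=\Phi^T\Phi$ produced by such
inputs form the polytope
\begin{equation}\label{eq:poly}
\Rs=\Big\{\sum_{\omega\in\Omega_N}x_\omega
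\big(\cv(\omega)\cv(\omega)^T+\sv(\omega)\sv(\omega)^T\big):\
x_\omega\ge0,\ \sum_{\omega}x_\omega=\En\Big\}.
\end{equation}
We call $x_\omega$ the energy at the frequency $\omega$. The impulsive input
$[\sqrt\En,0,\dots,0]^T$ gives $R=\En I$.

\section{Problem Formulation for Input Design}
\label{sec:problem}

\subsection{True MSE and Bayesian MSE}

For a fixed $\theta$, the trace of the MSE matrix of \eqref{eq:rls} is
\begin{equation}\label{eq:J}
J(R,\theta)=\|(I+PR)^{-1}\theta\|^2+\|L\|_F^2,
\end{equation}
where $\|L\|_F^2=\Tr[(I+PR)^{-1}PRP(I+RP)^{-1}]$. The two terms are the squared
bias and the variance. We call $J$ the true MSE. Its average over
$\theta\sim\Nn(0,P)$ is the Bayesian MSE
\begin{equation}\label{eq:bayes}
\E J(R,\theta)=\Tr\big[(I+PR)^{-1}P\big]=\Tr\big[(R+P^{-1})^{-1}\big].
\end{equation}

\subsection{Problem Statement}

Let $\theta\sim\Nn(0,P)$ and define
\begin{equation}
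\JB=\min_{R\in\Rs}\E J(R,\theta),\qquad
\JO=\E\min_{R\in\Rs}J(R,\theta),\qquad
\Gamma=\JB/\JO\ge1.
\end{equation}
The value $\JB$ is attained by the $A$-optimal input of \citet{Mu2018}. The
value $\JO$ is attained by an oracle that knows $\theta$ when it chooses the
input. We call $\Gamma$ the \emph{gain} of the oracle. The first problem is to
determine how large $\Gamma$ can be.

Any rule that selects the input from side information independent of $V$, and
then applies \eqref{eq:rls} to the new data, has average MSE at least $\JO$.
Hence an upper bound on $\Gamma$ limits all such rules, however accurate their
side information is.

One such rule is the plug-in design, which solves
\begin{equation}\label{eq:plug}
J^*(\theta)=\min_{R\in\Rs}J(R,\theta)
\end{equation}
with a preliminary estimate in the place of $\theta$. The second problem is to
determine how well \eqref{eq:plug} can be approximated in polynomial time.

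\section{Main Results}
\label{sec:main}

\subsection{A Lower Bound for the Oracle}

For $\tau>0$, define
\begin{equation}\label{eq:defs}
\begin{gathered}
M_\tau=P(P+\tau I)^{-1},\qquad F(\tau)=\Tr M_\tau,\qquad W(\tau)=\tau F(\tau),\\
\mu(\tau)=\max_{\omega\in\mathbb R}
\big(\cv(\omega)^TM_\tau\cv(\omega)+\sv(\omega)^TM_\tau\sv(\omega)\big),
\qquad \kappa(\tau)=\mu(\tau)/F(\tau).
\end{gathered}
\end{equation}
By \eqref{eq:bayes}, $W(\tau)$ is the Bayesian MSE of an impulse of energy
$1/\tau$. The function maximized in $\mu(\tau)$ has mean value $F(\tau)$ and is
at most $n\|M_\tau\|$. Thus $\kappa(\tau)$ is its peak-to-average ratio, and
$1\le\kappa(\tau)\le n$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ such that, for all $N\ge n\ge2$, all
kernel matrices $P$ and all $\En,\tau>0$,
\[
1/\tau\ \ge\ C_0\,\kappa(\tau)\,\En\log^2 n
\qquad\Longrightarrow\qquad \JO\ge W(\tau)/4 .
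\]
\end{thm}

Up to the factor $4$, knowledge of the system is therefore worth no more than a
multiplication of the input energy by $C_0\kappa(\tau)\log^2n$.

\begin{cor}\label{cor:all}
For all $N\ge n\ge2$, $P$ and $\En$, we have $\Gamma\le Cn\log^2n$.
\end{cor}

\begin{rem}
The structure \eqref{eq:poly} is needed here. Suppose that every positive
semidefinite $R$ of trace $n\En$ were allowed, and let $P=I$ and $\En=1$. Then
$\JB=n/2$, while $R=n\theta\theta^T/\|\theta\|^2$ gives
$J=(\|\theta\|^2+n)/(n+1)^2$. The gain would be at least $(n+1)^2/4$.
\end{rem}

\subsection{A Kernel with Nearly Linear Gain}

Corollary~\ref{cor:all} is sharp up to logarithmic factors.

\begin{thm}\label{thm:example}
For all sufficiently large $n$, all $N\ge n$ and all $\En>0$, there is a
positive definite kernel matrix for which
\[
\JB\ge\frac{c}{\En},\qquad \JO\le\frac{C\log^4n}{n\En},
\qquad\text{and hence}\qquad \Gamma\ge\frac{cn}{\log^4n}.
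\]
\end{thm}

The idea of the construction is as follows.
\begin{enumerate}
\item[1)] The impulse response is a linear function of independent Gaussian
potentials on the vertices of a small graph. Each edge has its own frequency,
at which the frequency response is a multiple of the potential difference
along the edge. A common shift of all potentials is only weakly visible at
every frequency, and so the Bayesian design cannot resolve it.
\item[2)] If only some edges are excited, the estimator sets a weighted mean of
the potentials to zero on each connected component. By solving subset sum
problems, the oracle chooses components on which the true weighted mean is
almost zero. On these components the estimator guesses the shift correctly.
\item[3)] One component has to take up the remaining sum. The edge gains vary
geometrically along the graph, and this component is placed where they are
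smallest.
\end{enumerate}

\begin{rem}
The oracle writes information about $\theta$ into its choice of spectral lines,
and the construction uses accurate knowledge of $\theta$.
Theorem~\ref{thm:example} measures the gap between two criteria. It does not
assert that a rough preliminary estimate would yield the same gain.
\end{rem}

\subsection{Design for a Given Impulse Response}

We now turn to \eqref{eq:plug}, where $\theta$ is fixed and need not be typical
for the prior. We assume that
\begin{equation}\label{eq:snr}
n\En\|\theta\|^2\ge1 .
\end{equation}
If \eqref{eq:snr} fails, then for every admissible input the total energy of
the noise-free output is less than the variance of a single noise sample.

\begin{prop}\label{prop:white}
If \eqref{eq:snr} holds, then $J(\En I,\theta)\le3n^2J^*(\theta)$ for every
kernel matrix and all $N\ge n\ge2$.
\end{prop}

\begin{thm}\label{thm:hard}
Fix $\varepsilon\in(0,2)$. Given a rational positive definite $P$, a rational
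$\theta$ and a rational $\gamma>0$, all encoded in binary, it is NP-hard to
distinguish $J^*(\theta)\le\gamma$ from $J^*(\theta)>n^{2-\varepsilon}\gamma$.
This holds even if $N=n$, $\En=1$ and \eqref{eq:snr} is satisfied.
\end{thm}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method for general
kernels improves on the worst-case exponent of the impulsive input, which uses
neither $P$ nor $\theta$. The reduction produces ill-conditioned kernels with
exponentially large entries, and it gives no hardness result for DC or TC
kernels.

\section{The Gain for Some Special Kernels}
\label{sec:special}

The kernel in Theorem~\ref{thm:example} is built for the purpose. For the
diagonal, DC and TC kernels, Theorem~\ref{thm:lower} gives much smaller bounds.

\subsection{Diagonal Kernel Matrices}

For diagonal kernels the impulsive input attains $\JB$
\citep[Section~5.1]{Mu2018}. Against the oracle it remains optimal up to a
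power of $\log n$, and some power is necessary.

\begin{thm}\label{thm:diag}
For every diagonal kernel matrix, all $N\ge n\ge2$ and all $\En>0$, we have
$\Gamma\le C\log^2n$. Conversely, for all sufficiently large $n$ and $N=n$,
there are a diagonal kernel matrix and an energy $\En$ for which
$\Gamma\ge c(\log n)^{1/4}$.
\end{thm}

\subsection{DC and TC Kernel Matrices}

The DC kernel \citep{Chen2012} is
\begin{equation}\label{eq:dc}
P_{kj}=\bar c\,\lambda^{(k+j)/2}\rho^{|k-j|},\qquad
\bar c>0,\quad 0<\lambda\le1,\quad |\rho|<1,
\end{equation}
and the TC kernel is the case $\rho=\sqrt\lambda<1$. For these kernels
$\kappa(\tau)$ can be of order $n$. However, the Bayesian design is able to
exploit the same spectral concentration as the oracle.

\begin{thm}\label{thm:dc}
For every DC kernel \eqref{eq:dc}, all $N\ge n\ge2$ and all $\En>0$, we have
$\Gamma\le C\log^3n$. More precisely, a rectangular pulse of suitable length
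and energy $\En$, with alternating signs if $\rho<0$, has Bayesian MSE at most
$C\JO\log^3n$.
\end{thm}

The constant does not depend on $\bar c$, $\lambda$ or $\rho$. In particular,
the bound does not deteriorate as $\lambda$ or $|\rho|$ tends to one.

\section{Conclusions}
\label{sec:con}

For periodic power-constrained inputs and systems drawn from the prior, the
Bayesian $A$-optimal design loses a factor $n^{1+o(1)}$ against the oracle for
the worst kernels, and at most a power of $\log n$ for diagonal, DC and TC
kernels. For a given system satisfying \eqref{eq:snr} and general kernels, the
best exponent of $n$ in a polynomial-time approximation of the optimal true MSE
is $2$, unless $\mathrm{P}=\mathrm{NP}$. We have not determined the exact
powers of $\log n$, nor whether the gain for DC kernels is bounded by an
absolute constant.

\appendix
\section{Proofs of the Results}

We use the following form of \eqref{eq:rls}. Suppose that $P=G\Sigma G^T$ with
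$\Sigma$ positive definite, and that $\theta=GX$. Then
\begin{equation}\label{eq:latent}
\widehat\theta=G\widehat X,\qquad
\widehat X=(\Sigma^{-1}+G^TRG)^{-1}G^T\Phi^TY .
\end{equation}
Given $X$, the vector $G^T\Phi^TY$ has mean $G^TRGX$ and covariance $G^TRG$. The
Bayesian MSE is $\Tr[G(\Sigma^{-1}+G^TRG)^{-1}G^T]$. We also use that
\begin{equation}\label{eq:scale}
\Tr\big[(R/t+P^{-1})^{-1}\big]\le\max\{1,t\}\Tr\big[(R+P^{-1})^{-1}\big],
\qquad t>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

We omit the argument $\tau$. Write $\theta=P^{1/2}\xi$ with
$\xi\sim\Nn(0,I)$. For $R\in\Rs$, put
\[
A=P^{1/2}RP^{1/2},\qquad H=A(I+A)^{-1},\qquad J=J(R,\theta).
\]
Then $L\Phi=P^{1/2}HP^{-1/2}$, and the vector
$d=(I+PR)^{-1}\theta$ equals $P^{1/2}(I-H)\xi$. By \eqref{eq:J}, both $\|d\|$
and $\|L\|_F$ are at most $\sqrt J$.

First, we bound $\Tr H$. The matrix $M$ commutes with $P$, satisfies
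$0\preceq M\preceq I$, and $\Tr(MR)\le\En\mu$ by \eqref{eq:poly}. Hence
\[
\Tr(MH)=\Tr(L\Phi M)\le\|L\|_F\sqrt{\Tr(M^2R)}\le\sqrt{J\En\mu}.
\]
Since $H\preceq A$ and $(I-M)P=\tau M$, we also have
$\Tr((I-M)H)\le\tau\Tr(MR)\le\tau\En\mu$. Therefore
\begin{equation}\label{eq:trH}
\Tr H\le\sqrt{J\En\mu}+\tau\En\mu .
\end{equation}

Next, let $\Lambda(\cdot)$ be the function in Lemma~\ref{lem:proj}. By
\eqref{eq:poly} and Lemma~\ref{lem:dpp}, $H$ is an average of projections that
are either zero or of the kind considered in Lemma~\ref{lem:proj}. Thus
$z^THz\le\Lambda(z)\Tr H$ for every $z$. As $H\succeq0$, it follows that
\begin{equation}\label{eq:Z}
\xi^TMH\xi\le Z\Tr H,\qquad Z=\tfrac12\big(\Lambda(M\xi)+\Lambda(\xi)\big).
\end{equation}
The variable $Z$ does not depend on $R$. Lemma~\ref{lem:proj} gives
$(\E Z^2)^{1/2}\le\beta:=C_1\log n$, where we take $C_1$ so large that
$\beta\ge1$.

Now $\xi^TM\xi=\xi^TMP^{-1/2}d+\xi^TMH\xi$. By \eqref{eq:trH} and
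\eqref{eq:Z},
\[
\xi^TM\xi\le\big(\|P^{-1/2}M\xi\|+Z\sqrt{\En\mu}\big)\sqrt J+Z\tau\En\mu .
\]
This holds for all $R\in\Rs$, so $J$ may be replaced by $J^*(\theta)$. Moreover,
$\E\|P^{-1/2}M\xi\|^2=\Tr[P(P+\tau I)^{-2}]\le F/\tau$. Taking expectations and
using the Cauchy--Schwarz inequality, we obtain
\[
F\le\big(\sqrt{F/\tau}+\beta\sqrt{\En\mu}\big)\sqrt{\JO}+\beta\tau\En\mu .
\]
With $C_0=4C_1^2$, the hypothesis says that $\beta^2\tau\En\mu\le F/4$. Hence
$\frac34F\le\frac32\sqrt{F\JO/\tau}$, that is, $\JO\ge\tau F/4$. \qed

\subsection{Proof of Corollary \ref{cor:all}}

Let $1/\tau=C_0n\En\log^2n$. Since $\kappa\le n$, Theorem~\ref{thm:lower}
applies. By \eqref{eq:scale},
$\JB\le W(1/\En)\le C_0n(\log^2n)W(\tau)\le4C_0n(\log^2n)\JO$. \qed

\subsection{Proof of Theorem \ref{thm:example}}

Replacing $(P,R,\theta)$ by $(P/t,tR,\theta/\sqrt t)$ divides $J$ by $t$, so we
may take $\En=1$. It suffices to construct a positive semidefinite $P$. Indeed,
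$\JB$ and $\JO$ are continuous under the perturbation $P+\epsilon I$,
$\epsilon\downarrow0$. This follows from the compactness of $\Rs$ and from
dominated convergence, since
\begin{equation}\label{eq:crude}
J^*(\theta)\le J(I,\theta)\le\|\theta\|^2+n .
\end{equation}
Put $r=\lceil\log_4n\rceil$, $q=\lceil C_2\log n\rceil$ and $m=2rq$, where
$C_2$ is a large absolute constant fixed in Step~4.

\medskip\noindent\emph{Step 1: the frequencies.}
For $i=1,\dots,m$, let $\omega_i$ be a point of $\Omega_N$ nearest to
$\pi i/(m+1)$. For large $n$, the $2m$ points $\pm\omega_i$ are at mutual
distance at least $1/m$ modulo $2\pi$. Let $U$ be the $n\times2m$ matrix with
columns $\cv(\omega_i),\sv(\omega_i)$. From
\begin{equation}\label{eq:dirichlet}
\Big|\sum_{k=0}^{n-1}e^{\sqrt{-1}\,k\omega}\Big|
\le\min\Big\{n,\ \frac{\pi}{\operatorname{dist}(\omega,2\pi\mathbb Z)}\Big\}
\end{equation}
we see that the entries of $U^TU-\frac n2I$ are $O(m)$. Since $m^2=o(n)$, both
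the spectral norm and the largest absolute row sum of $(U^TU)^{-1}$ are at most
$4/n$. Let $\psi_i$ be the column of $U(U^TU)^{-1}$ in the position of
$\cv(\omega_i)$. Then
\begin{equation}\label{eq:psi}
\cv(\omega_j)^T\psi_i=\delta_{ij},\qquad \sv(\omega_j)^T\psi_i=0,\qquad
\Big\|\sum_iz_i\psi_i\Big\|^2\le\frac4n\sum_iz_i^2 .
\end{equation}
Let $\ev$ be the first unit vector and put $f=\ev-\sum_i\psi_i$. Then $U^Tf=0$
and $\frac12\le\|f\|\le2$. The vector $\sum_i\psi_i$ is a combination of the
columns of $U$ with coefficients of modulus at most $4/n$. Any $\omega$ is at
distance less than $1/(2m)$ from at most one of the points $\pm\omega_i$. Thus
\eqref{eq:dirichlet} bounds $|\cv(\omega)^Tf|$ and $|\sv(\omega)^Tf|$ by
$1+C(n+m^2)/n$, and so
\begin{equation}\label{eq:flat}
f^TRf\le C\qquad\text{for all }R\in\Rs .
\end{equation}

\medskip\noindent\emph{Step 2: the kernel.}
Consider a graph with \emph{hubs} $h_0,\dots,h_r$ and with $r$ layers of $q$
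\emph{spokes} each. Every spoke of layer $j\in\{1,\dots,r\}$ is joined to
$h_{j-1}$ and to $h_j$. Number the edges from $1$ to $m$. To each vertex $v$ we
attach an independent potential $X_v\sim\Nn(0,1/p_v)$, where
\[
p_{h_j}=4^{-j},\qquad p_v=4^{-j}/q\quad\text{for a spoke $v$ of layer $j$}.
\]
If edge $i$ joins a spoke $v$ of layer $j$ to a hub $h$, let
$z_i(X)=2^j(X_v-X_h)$. Define
\begin{equation}\label{eq:G}
\theta=GX=X_{h_r}f+\sum_{i=1}^mz_i(X)\psi_i,\qquad
\Sigma=\diag(1/p_v),\qquad P=G\Sigma G^T .
\end{equation}
Then $\cv(\omega_i)^T\theta=z_i(X)$ and $\sv(\omega_i)^T\theta=0$. Since
$n\le4^r<4n$, we have $\Tr P\le Cmqn\le n^2$ for large $n$.

\medskip\noindent\emph{Step 3: the Bayesian design.}
Let $\one$ be the vector of ones, so that $G\one=f$. For $R\in\Rs$, put
$Q=\Sigma^{-1}+G^TRG$. The Cauchy--Schwarz inequality gives
$Q^{-1}\succeq\one\one^T/(\one^TQ\one)$. Since $\sum_vp_v\le2$, it follows from
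\eqref{eq:flat} that
\[
\Tr(GQ^{-1}G^T)\ge\frac{\|f\|^2}{2+f^TRf}\ge c .
\]
Hence $\JB\ge c$.

\medskip\noindent\emph{Step 4: the choice of the oracle.}
For $0\le j\le r$, let $T_j$ be the sum of $p_vX_v$ over the hubs
$h_j,\dots,h_r$ and the spokes of the layers $j+1,\dots,r$. Its variance is at
most $2\cdot4^{-j}$. For $j\ge1$, this is $2q$ times the variance of $p_vX_v$
for a spoke of layer $j$. We apply Lemma~\ref{lem:subset} to each layer, and a
Gaussian tail bound to each $T_j$. If $C_2$ is large enough, then outside an
event of probability at most $n^{-8}$ there are subsets $S_j$ of the layers
with
\begin{equation}\label{eq:balance}
\Big|T_j+\sum_{v\in S_j}p_vX_v\Big|\le n^{-2},\qquad j=1,\dots,r .
\end{equation}
By \eqref{eq:crude}, $\E\|\theta\|^4\le3(\Tr P)^2$ and the Cauchy--Schwarz
inequality, the exceptional event contributes $O(n^{-2})$ to $\JO$.

When \eqref{eq:balance} holds, we assign the spokes in $S_j$ to $h_j$ and the
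other spokes of layer $j$ to $h_{j-1}$. This partitions the vertices into stars
$\mathscr C_0,\dots,\mathscr C_r$, where $\mathscr C_j$ has center $h_j$. We
call the $rq$ edges of these stars \emph{active}. The oracle puts the energy
$1/(rq)$ at the frequency of each active edge. For every vector $X'$ of
potentials,
\begin{equation}\label{eq:form}
\|\Phi GX'\|^2=\frac1{rq}\sum_{i\ \rm active}z_i(X')^2 .
\end{equation}
The sum in \eqref{eq:balance} runs over
$\mathscr C_j\cup\dots\cup\mathscr C_r$. Therefore
\begin{equation}\label{eq:stars}
\Big|\sum_{v\in\mathscr C_j}p_vX_v\Big|\le2n^{-2}\quad(j\ge1),\qquad
\Big|\sum_{v\in\mathscr C_0}p_vX_v\Big|\le|T_0|+1 .
\end{equation}

\medskip\noindent\emph{Step 5: the error of the oracle.}
Let $\Delta=\widehat X-X$. Let $D_j$ be the sum of $z_i(\Delta)^2$ over the
edges of $\mathscr C_j$, and put $D=\sum_jD_j$. With $\xi=\Sigma^{-1/2}X$ and
$B=\Phi G\Sigma^{1/2}$, formula \eqref{eq:latent} gives
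\[
\Phi G\Delta=-B(I+B^TB)^{-1}\xi+B(I+B^TB)^{-1}B^TV .
\]
Both matrices on the right have norm at most one, and $\rank B\le rq$. By
\eqref{eq:form},
\begin{equation}\label{eq:D}
\E(D\mid X)\le rq\,(\|\xi\|^2+rq).
\end{equation}

By \eqref{eq:form}, the indicator vector of $\mathscr C_j$ lies in the null
space of $\Phi G$. Multiplying the normal equations in \eqref{eq:latent} by this
vector gives $\sum_{v\in\mathscr C_j}p_v\widehat X_v=0$. Let $\bar\Delta_j$ be
the mean of $\Delta$ over $\mathscr C_j$ with weights $p_v$. The total weight of
$\mathscr C_j$ is at least $4^{-j}$, so \eqref{eq:stars} yields
$|\bar\Delta_0|\le|T_0|+1$ and $|\bar\Delta_j|\le2\cdot4^jn^{-2}$ for $j\ge1$.
The spokes of $\mathscr C_j$ have weights at most $4^{-j}/q$, and its edges have
gains at least $2^j$. Hence, by Jensen's inequality,
\[
(\Delta_{h_j}-\bar\Delta_j)^2
\le4^j\sum_{v\in\mathscr C_j}p_v(\Delta_{h_j}-\Delta_v)^2\le\frac{4^{-j}D_j}{q}.
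\]
Since $\sum_{j\le r}64^j=O(n^3)$, we obtain
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{j=0}^r4^j\Delta_{h_j}^2\le\frac{2D}q+C(1+T_0^2).
\end{equation}

A spoke of layer $j$ has one active edge $i$ and one inactive edge $i'$, and
$|z_{i'}(\Delta)|\le|z_i(\Delta)|+2^j|\Delta_{h_j}|+2^j|\Delta_{h_{j-1}}|$.
Thus $\sum_{i=1}^mz_i(\Delta)^2\le4D+15q\,\Xi$. Also
$\Delta_{h_r}^2\le\Xi/n$. Now \eqref{eq:psi}, \eqref{eq:G} and \eqref{eq:Xi}
give
\[
\|\widehat\theta-\theta\|^2=\|G\Delta\|^2\le\frac Cn\big(D+q(1+T_0^2)\big).
\]
Finally, we use \eqref{eq:D}, $\E\|\xi\|^2=rq+r+1$ and $\E T_0^2\le2$. This
gives $\JO\le Cr^2q^2/n\le C(\log^4n)/n$. \qed

\subsection{Proof of Proposition \ref{prop:white}}

Let $R$ attain $J^*(\theta)$, and put $d=(I+PR)^{-1}\theta$ and
$d_0=(I+\En P)^{-1}\theta$. Since
$(\En I+P^{-1})d_0=P^{-1}\theta=(R+P^{-1})d$, we have
\[
d_0=d+(\En I+P^{-1})^{-1}(R-\En I)d .
\]
The eigenvalues of $R$ lie in $[0,n\En]$, so $\|d_0\|\le n\|d\|$. Next,
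$\theta=d+L\Phi\theta$ gives
$\|\theta\|\le\|d\|+\sqrt{n\En}\,\|L\|_F\|\theta\|$. Together with
\eqref{eq:snr}, this yields $1\le\sqrt{n\En}\,(\|d\|+\|L\|_F)$, and hence
$J^*(\theta)\ge1/(2n\En)$. The variance for the impulsive input is at most
$n/\En$. Therefore $J(\En I,\theta)\le n^2\|d\|^2+n/\En\le3n^2J^*(\theta)$.
\qed

\subsection{Proof of Theorem \ref{thm:hard}}

We reduce from the NP-complete problem \textsc{Partition} \citep{Karp1972}:
given positive integers $a_1,\dots,a_k$, decide whether
$\sum_i\epsilon_ia_i=0$ for some signs $\epsilon_i=\pm1$. Choose $m\ge4k$,
polynomial in $k$, such that $n=2m+1$ satisfies $m^2>240k^2n^{2-\varepsilon}$.
Put
\[
A=\sum_ia_i,\qquad t=\frac1{8mA},\qquad \alpha_i=ta_i,\qquad
D=\frac{32m^2}t=256m^3A .
\]

\medskip\noindent\emph{Step 1: the instance.}
Let $X$ have the components $X_0$, $X_i$ $(1\le i\le k)$ and $X'_l$
$(1\le l\le m-2k)$. Let $z=z(X)\in\mathbb R^m$ have the components
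\[
z_i^\pm=D(X_i\pm\alpha_iX_0),\qquad z'_l=D(X_0+X'_l),
\]
listed in some order as $z_{(1)},\dots,z_{(m)}$. Define
$GX=\frac2n\sum_{j=1}^mz_{(j)}\cv(2\pi j/n)$ and $P=GG^T$. The true system is
$\theta=GX$ with $X_i=1$ for $1\le i\le k$ and all other components zero.

For $N=n$, the vectors $\cv(\omega),\sv(\omega)$ with $\omega\in\Omega_N$ are
mutually orthogonal, and $\|\cv(\omega)\|^2=n/2$ for $\omega\ne0$. By
\eqref{eq:latent}, a design therefore amounts to observing each component of
$z$ with its own precision $x\ge0$ and with uncorrelated noises. The precisions
sum to at most one, because the energy at $\omega=0$ is lost. Moreover,
$J=2J'/n$, where $J'=\E\|\widehat z-z\|^2$.

Divide the observations by $D$ and denote them by $y_i^\pm$ and $y'_l$. Their
means are $1$ and $0$, respectively. Their precisions $w_i^\pm$ and $w'_l$ sum
to at most $D^2$, and terms with zero precision are absent. Put
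\[
s_i=w_i^++w_i^-,\quad d_i=w_i^+-w_i^-,\quad \eta_i=\frac{d_i}{1+s_i},\quad
g_i^\pm=w_i^+y_i^+\pm w_i^-y_i^- .
\]
Eliminating $\widehat X_i$ and $\widehat X'_l$ from the normal equations gives
\begin{equation}\label{eq:normal}
\widehat X_i=\frac{g_i^+}{1+s_i}-\alpha_i\eta_i\widehat X_0,\qquad
\widehat z'_l=D\,\frac{\widehat X_0+w'_ly'_l}{1+w'_l},\qquad
p\widehat X_0=b+\sum_l\frac{w'_ly'_l}{1+w'_l},
\end{equation}
where
\[
b=\sum_i\alpha_i(g_i^--\eta_ig_i^+),\qquad
p=1+\sum_i\alpha_i^2(s_i-\eta_id_i)+\sum_l\frac{w'_l}{1+w'_l}\ge1 .
\]
A direct calculation shows that
\begin{equation}\label{eq:b}
\E b=\sum_i\alpha_i\eta_i,\qquad
\Var b=\sum_i\alpha_i^2\Big[(s_i-|d_i|)(1+\eta_i^2)+|d_i|(1-|\eta_i|)^2\Big].
\end{equation}
The quantity $s_i-\eta_id_i=(s_i+s_i^2-d_i^2)/(1+s_i)$ is at most
$1+2(s_i-|d_i|)$ and at most $s_i$. Since $\alpha_i\le1/(8m)$, it follows that
\begin{equation}\label{eq:p}
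p\le m+2\Var b,\qquad p\le m+\frac{D^2}{64m^2}\le\frac{D^2}{32m^2}.
\end{equation}

\medskip\noindent\emph{Step 2: a partition gives $J'\le7k^2$.}
Suppose that $\sum_i\epsilon_ia_i=0$. Put $w_i^{\epsilon_i}=s:=D^2/k$ and set
all other precisions to zero. By \eqref{eq:b}, $\E b=0$ and
$\Var b\le\sum_i\alpha_i^2/s$. Hence $D^2\E\widehat X_0^2\le k/(64m^2)$. By
\eqref{eq:normal}, $\widehat z'_l=D\widehat X_0$ and
\[
\widehat z_i^\pm-z_i^\pm
=D\,\frac{g_i^+-1-s}{1+s}+\alpha_i(\pm1-\eta_i)D\widehat X_0 .
\]
The first term has mean square $D^2/(1+s)\le k$. Summing over all components
gives $J'\le2k(2k+1)+k\le7k^2$.

\medskip\noindent\emph{Step 3: $J'<m^2/16$ gives a partition.}
Suppose first that $w'_l\ge1$ for all $l$. By \eqref{eq:normal}, the coefficient
of $y'_l$ in $\widehat z'_l$ is then at least $D/2$. Thus
$J'\ge\sum_lD^2/(4w'_l)\ge(m-2k)^2/4\ge m^2/16$, which is excluded.

Hence $w'_l<1$ for some $l$. For this $l$, the error $\widehat z'_l$ is the sum
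of $Db/(p(1+w'_l))$ and a term of mean zero that is uncorrelated with $b$. Since
$J'\le m^2$,
\begin{equation}\label{eq:Eb2}
\E b^2\le4m^2p^2/D^2 .
\end{equation}
By the second bound in \eqref{eq:p}, the right side is at most $p/8$. The first
bound then gives $p\le2m$, and so $\E b^2\le16m^4/D^2=t^2/64$. As
$\alpha_i\ge t$, we infer from \eqref{eq:b} that
\begin{equation}\label{eq:near}
\Big|\sum_ia_i\eta_i\Big|\le\frac18,\qquad s_i-|d_i|\le1\quad(1\le i\le k).
\end{equation}
The bias of $(\widehat z_i^++\widehat z_i^-)/2=D\widehat X_i$ is
$-D/(1+s_i)-\alpha_i\eta_iD\,\E\widehat X_0$, and its modulus is at most $m$.
By \eqref{eq:Eb2}, $D|\E\widehat X_0|=D|\E b|/p\le2m$. Hence
$1/(1+s_i)\le2m/D$, and
\[
1-|\eta_i|=\frac{1+s_i-|d_i|}{1+s_i}\le\frac{4m}D<1 .
\]
With \eqref{eq:near}, this gives
$|\sum_ia_i\sign\eta_i|\le\frac18+4mA/D<1$. The sum is an integer, so it is
zero.

\medskip\noindent\emph{Step 4: rounding.}
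We have $\|\Phi\|\le\sqrt n$ and $\|(\Phi P\Phi^T+I)^{-1}\|\le1$. Therefore
$J=\|(I-L\Phi)\theta\|^2+\|L\|_F^2$ is Lipschitz in $(P,\theta)$ for positive
semidefinite $P$ within unit distance of our instance. The Lipschitz constant
is polynomial in $n$, $\|P\|$ and $\|\theta\|$, uniformly in $R$. We may thus
add a small multiple of $I$ to $P$, and round $P$ and $\theta$ to polynomially
many bits, so that $P$ is positive definite and $J$ changes by at most $1/n$ for
every $R$. This takes polynomial time, and \eqref{eq:snr} still holds because
$n\|\theta\|^2=4kD^2$ before rounding. Afterwards
$J^*(\theta)\le\gamma:=15k^2/n$ if a partition exists, and
$J^*(\theta)\ge m^2/(16n)>n^{2-\varepsilon}\gamma$ otherwise. \qed

\subsection{Proof of Theorem \ref{thm:diag}}

If $P$ is diagonal, then so is $M_\tau$, and $\kappa(\tau)=1$. The upper bound
follows as in Corollary~\ref{cor:all}, with $1/\tau=C_0\En\log^2n$.

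For the converse, put $\En=\delta=(\log n)^{-1/4}$, $p=2\delta/n$ and
$P=\ev\ev^T+pI$. For $R\in\Rs$, the first diagonal entry of $(R+P^{-1})^{-1}$
is at least $1/(R+P^{-1})_{11}\ge1/2$. Hence $\JB\ge1/2$.

Write $\theta=\xi_0\ev+\sqrt p\,z$, where $\xi_0$ and the components of $z$ are
independent standard normal variables. For $0<j<n/2$, let $\cv_j=\cv(2\pi j/n)$
and $\sv_j=\sv(2\pi j/n)$. The variables $\zeta_j=\sqrt p\,\cv_j^Tz$ and
$\zeta'_j=\sqrt p\,\sv_j^Tz$ are independent with law $\Nn(0,\delta)$. If all the
energy is put at $2\pi j/n$, then
\[
\widehat\theta=\alpha\ev+p(\alpha\cv_j+\alpha'\sv_j),\qquad
\alpha=\frac{\xi_0+\zeta_j+v}{1+g},\qquad
\alpha'=\frac{\zeta'_j+v'}{g},\qquad g=\delta+\frac1\delta,
\]
where the noises $v,v'$ have mean zero and variance $1/\delta$. Let the oracle
choose the $j$ that minimizes $|\zeta_j-g\xi_0|$. We have
$\alpha-\xi_0=(\zeta_j-g\xi_0+v)/(1+g)$, and the noise contributes at most
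$\delta$ to the mean square.

If $|\xi_0|\le\frac14(\log n)^{1/8}$, then
$|g\xi_0|\le\frac12\sqrt{\delta\log n}$. Each $\zeta_j$ then falls within
$\sqrt\delta$ of $g\xi_0$ with conditional probability at least $cn^{-1/8}$.
Thus $\min_j|\zeta_j-g\xi_0|\le\sqrt\delta$ outside an event of probability at
most $2\exp(-(\log n)^{1/4}/32)+\exp(-cn^{7/8})=o(\delta^2)$. On that event we
bound the minimum by the term $j=1$. The variable $(\zeta_1-g\xi_0)/(1+g)$ has a
bounded fourth moment, so the Cauchy--Schwarz inequality gives
$\E(\alpha-\xi_0)^2\le C\delta$.

The choice of $j$ is independent of the $\zeta'_j$, so
$\E(\alpha^2+\alpha'^2)\le C$. Finally,
$\|p(\alpha\cv_j+\alpha'\sv_j)\|^2=p\delta(\alpha^2+\alpha'^2)$ and
$\E\|\sqrt p\,z\|^2=2\delta$. Therefore $\JO\le C\delta$. \qed

\subsection{Proof of Theorem \ref{thm:dc}}

First, let $\rho\ge0$. The DC kernel is the covariance of the recursion
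$\theta_k=a\theta_{k-1}+\epsilon_k$, started from zero, with independent
innovations $\epsilon_k$ of variance $\nu_k$, where
\begin{equation}\label{eq:ar}
a=\rho\sqrt\lambda,\qquad \nu_1=\bar c\lambda,\qquad
\nu_k=\bar c(1-\rho^2)\lambda^k\quad(k\ge2).
\end{equation}
The sequence $\nu_k$ is nonincreasing, and
\begin{equation}\label{eq:K}
z^TP^{-1}z=\frac{z_1^2}{\nu_1}+\sum_{k=2}^n\frac{(z_k-az_{k-1})^2}{\nu_k}.
\end{equation}
Since $\kappa$ is continuous with values in $[1,n]$, there is a $\tau$ with
$1/\tau=C_0\kappa(\tau)\En\log^2n$. By Theorem~\ref{thm:lower},
$W(\tau)\le4\JO$. Define
\begin{equation}\label{eq:ell}
b=\min\Big\{\frac n2,\ \frac1{4(1-a)},\ \sqrt{\tau/\nu_2}\Big\},\qquad
\ell=\lfloor b\rfloor+1 .
\end{equation}

Consider the pulse $u_0=\dots=u_{\ell-1}=1/(\ell\sqrt\tau)$, with zeros in the
rest of the period. Its energy is $1/(\ell\tau)$, and we denote its matrix by
$R_\ell$. Since $N\ge n$, the entries $\ell,\dots,n$ of $\sqrt\tau\,\Phi z$ are
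the averages $\bar z_{\mathscr I}$ of $z$ over the windows
$\mathscr I\subset\{1,\dots,n\}$ of $\ell$ consecutive indices. Hence
$\sum_{\mathscr I}\bar z_{\mathscr I}^2\le\tau z^TR_\ell z$.

Since $2\ell\le n+2$, every index $k$ is the first or the last index of some
window $\mathscr I$. For such a window,
\[
z_k^2\le2\bar z_{\mathscr I}^2
+2(\ell-1)\sum_{i:\ i-1,\,i\in\mathscr I}(z_i-z_{i-1})^2 .
\]
When we sum over $k$, each window is used at most twice, and each difference
belongs to at most $\ell-1$ windows. By \eqref{eq:K} and \eqref{eq:ell},
\begin{align*}
\|z\|^2&\le4\tau z^TR_\ell z+4b^2\big(2\nu_2\,z^TP^{-1}z+2(1-a)^2\|z\|^2\big)\\
&\le4\tau z^TR_\ell z+8\tau z^TP^{-1}z+\tfrac12\|z\|^2 .
\end{align*}
It follows that $I/\tau+P^{-1}\preceq17(R_\ell+P^{-1})$, and so the pulse has
Bayesian MSE at most $17W(\tau)$. We now rescale it to the energy $\En$. By
\eqref{eq:scale} and Lemma~\ref{lem:dc}, this multiplies the bound by at most
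\[
\max\Big\{1,\frac1{\ell\tau\En}\Big\}
=\max\Big\{1,\frac{C_0\kappa(\tau)\log^2n}{\ell}\Big\}\le C\log^3n .
\]

For $\rho<0$, conjugation by $\diag((-1)^k)$ turns $P$ into the DC kernel with
parameter $|\rho|$ and leaves $F$ and $\mu$ unchanged. The pulse with
alternating signs measures, up to sign, the window averages of $(-1)^kz_k$. The
same argument therefore applies. \qed

\section{Auxiliary Results}

\begin{thmb}[\citealp{Warren1968}; see also \citealp{Goldberg1995}]
\label{thm:warren}
Let $g_1,\dots,g_q$ be real polynomials of degree at most $D\ge1$ in $k\le q$
variables. As $y$ ranges over $\mathbb R^k$, the vector
$(\sign g_1(y),\dots,\sign g_q(y))\in\{-1,0,1\}^q$ takes at most $(8eDq/k)^k$
values.
\end{thmb}

\begin{thmb}[\citealp{Lueker1998}]\label{thm:lueker}
There is a constant $C$ with the following property. Let $0<\epsilon<1/2$ and
$k\ge C\log(1/\epsilon)$, and take $k$ independent variables uniformly
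distributed on $[-1,1]$. With probability at least $1-\epsilon$, every point of
$[-\frac12,\frac12]$ is within $\epsilon$ of a subset sum of these variables.
\end{thmb}

The next identity is known, see e.g., \citet{Derezinski2020}. We include its
short proof.

\begin{lemb}\label{lem:dpp}
Let $A=\sum_ia_ia_i^T$ be a finite sum, and let $\Pi_S$ be the orthogonal
projection onto the span of $\{a_i:i\in S\}$. Then $A(I+A)^{-1}$ is a convex
combination of the matrices $\Pi_S$.
\end{lemb}

\begin{proof}
Let $g_S\ge0$ be the Gram determinant of $\{a_i:i\in S\}$, with
$g_\emptyset=1$. Expansion in principal minors gives $\sum_Sg_S=\det(I+A)$.
Adjoining a vector $z$ to $S$ multiplies $g_S$ by $z^T(I-\Pi_S)z$. Therefore
\[
\sum_Sg_S\,z^T(I-\Pi_S)z=\det(I+A+zz^T)-\det(I+A)=\det(I+A)\,z^T(I+A)^{-1}z .
\]
As $z$ is arbitrary, the weights $g_S/\det(I+A)$ have the required property.
\end{proof}

\begin{lemb}\label{lem:proj}
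Let $\mathscr P$ be the set of orthogonal projections onto nonzero subspaces
spanned by vectors of the form $P^{1/2}\cv(\omega)$ or $P^{1/2}\sv(\omega)$,
$\omega\in\mathbb R$. Put
$\Lambda(z)=\sup_{\Pi\in\mathscr P}z^T\Pi z/\rank\Pi$. If $z$ is a centered
Gaussian vector with covariance at most $I$, then $\E\Lambda(z)^2\le C\log^2n$.
\end{lemb}

\begin{proof}
The entries of $\cv(\omega)$ and of $\sv(\omega)/\sin\omega$ are polynomials of
degree less than $n$ in $\cos\omega$, and $\sv(\omega)=0$ if $\sin\omega=0$.
Thus every $\Pi\in\mathscr P$ of rank $k$ equals $B(B^TB)^{-1}B^T$, where the
$i$-th column of $B$ is the value at some $y_i\in\mathbb R$ of one of two fixed
polynomial curves. Fix one of the $2^k$ choices of curves. Then
$\Pi_{ab}=g_{ab}(y)/g(y)$, where $g=\det(B^TB)>0$ and all the polynomials have
degree at most $2kn$.

The signs of the at most $3n^4$ polynomials $g_{ab}-jn^{-2}g$, $|j|\le n^2$,
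determine each entry of $\Pi$ within $n^{-2}$. They therefore determine $\Pi$
within $1/n$ in the spectral norm. We keep one projection for each choice of
curves and each sign vector that occurs. By Theorem~\ref{thm:warren}, this gives
a set $\mathscr P_k$ of at most $n^{Ck}$ projections of rank $k$, and
\[
\Lambda(z)\le\Lambda_0+\|z\|^2/n,\qquad
\Lambda_0=\max_{1\le k\le n}\ \max_{\Pi\in\mathscr P_k}z^T\Pi z/k .
\]
For a projection of rank $k$ we have $\E\exp(z^T\Pi z/4)\le2^{k/2}$. Hence
$\Pr(\Lambda_0>t)\le\sum_{k\ge1}(\sqrt2\,n^Ce^{-t/4})^k$, which implies
$\E\Lambda_0^2\le C\log^2n$. Since $\E\|z\|^4\le3n^2$, the lemma follows.
\end{proof}

\begin{lemb}\label{lem:subset}
There is a constant $c>0$ such that the following holds for all sufficiently
large $q$. With probability at least $1-e^{-cq}$, every point of $[-cq,cq]$ is
within $e^{-cq}$ of a subset sum of $q$ independent standard normal variables.
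\end{lemb}

\begin{proof}
Split the variables into two halves. By Hoeffding's inequality, outside an event
of exponentially small probability, at least $q/30$ variables of the first half
lie in $[\frac14,\frac12]$ and at least $q/30$ lie in $[-\frac12,-\frac14]$.
Every point of $[-q/120,q/120]$ is then within $\frac12$ of a subset sum of the
first half.

The standard normal law is a mixture in which the uniform law on $[-1,1]$ has
weight $2/5$. Outside an event of exponentially small probability, at least
$q/6$ variables of the second half come from this component. Conditionally on
the components, Theorem~\ref{thm:lueker} applies to these variables with an
exponentially small $\epsilon$, and it approximates the remainder.
\end{proof}

\begin{lemb}\label{lem:dc}
Let $P$ be a DC kernel with $\rho\ge0$, let $\tau>0$, and define $\ell$ by
\eqref{eq:ar} and \eqref{eq:ell}. Then $\kappa(\tau)\le C\ell\log n$.
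\end{lemb}

\begin{proof}
The matrix $M=(I+\tau P^{-1})^{-1}$ is the inverse of a positive definite matrix
with nonpositive off-diagonal entries. Its entries are therefore nonnegative,
and $\mu=\one^TM\one$. Fix $i$, and put $q_k=(M_{ki}-aM_{k-1,i})/\nu_k$ for
$i<k\le n$ and $q_{n+1}=0$. By \eqref{eq:K}, $\tau(q_k-aq_{k+1})=-M_{ki}\le0$
for $k>i$. Backward induction gives $q_k\le0$, so that
$M_{ki}\le a^{k-i}M_{ii}$. Hence, for every index set $S$,
\begin{equation}\label{eq:decay}
\sum_{i,k\in S}M_{ik}\le\frac2{1-a}\sum_{i\in S}M_{ii}.
\end{equation}
In particular, $\kappa\le\min\{n,2/(1-a)\}$. This gives $\kappa\le8\ell$ if the
minimum in \eqref{eq:ell} is attained by one of its first two terms.

It remains to treat $b=\sqrt{\tau/\nu_2}$. Let $m$ be the largest index
$k\le n$ with $\nu_k\ge\frac12\min\{\nu_2,\tau\}$, so that $m\ge2$. If $m<n$,
then $\nu_{m+1}<\tau$ and $\lambda^{m-1}<\frac12$. In that case
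\begin{equation}\label{eq:gap}
1-a\ge\frac{1-\lambda}2\ge\frac1{4m}.
\end{equation}
Whether or not $m<n$, we have $b\le m$ and thus $\ell\le2m$. We show that
$\mu\le Cm\log n$ and $F\ge cm/\ell$.

First, put $k_0=m+(m-1)\lceil2\log_2n\rceil$. If $k_0\ge n$, then
$\mu\le n\le Cm\log n$. Otherwise $m<n$ and $\nu_{k_0+1}\le\tau/n^2$. Let $P'$ be
the principal submatrix of $P$ on the indices $k>k_0$. By the recursion, $P'$ is
the sum of a matrix of rank at most one and a positive semidefinite matrix of
trace at most $n^2\nu_{k_0+1}\le\tau$. Weyl's inequality gives
$\Tr[P'(P'+\tau I)^{-1}]\le2$. Now $\tau M$ is the posterior covariance of
$\theta$ when each component is observed with independent Gaussian noise of
variance $\tau$. Discarding the first $k_0$ observations can only increase this
covariance. Hence $\sum_{k>k_0}M_{kk}\le2$. We split $\one$ at $k_0$ and use
$0\preceq M\preceq I$, \eqref{eq:decay} and \eqref{eq:gap}. This gives
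\[
\mu\le2k_0+\frac8{1-a}\le Cm\log n .
\]

Next, $\max\{1,b\}\le\ell\le2\max\{1,b\}$. Therefore $1-a\le2/\ell$, and
$\nu_k\ge\tau/(2\ell^2)$ for $k\le m$. Let $P_m$ be the leading $m\times m$
submatrix of $P$. By \eqref{eq:K} with $m$ in place of $n$, we have
$P_m^{-1}\preceq(2\ell^2/\tau)T$, where $T$ is the tridiagonal Toeplitz matrix
with diagonal $1+a^2$ and off-diagonal $-a$. The $j$-th smallest eigenvalue of
$T$ is
\[
1+a^2-2a\cos\frac{\pi j}{m+1}\le(1-a)^2+\Big(\frac{\pi j}m\Big)^2 .
\]
For $j\le\lceil m/\ell\rceil$ we have $j/m\le3/\ell$, so this eigenvalue is at
most $(4+9\pi^2)/\ell^2$. By interlacing, $P$ has at least $m/\ell$ eigenvalues
that are not smaller than $\tau/186$. Hence $F\ge m/(187\ell)$, and
$\kappa=\mu/F\le C\ell\log n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansal and Xu(2026)]{Bansal2026}
Bansal, N., \& Xu, Y. (2026). Hardness of A/E-design under partition
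constraints. \emph{arXiv:2608.05468}.

\bibitem[Chen et~al.(2012)]{Chen2012}
Chen, T., Ohlsson, H., \& Ljung, L. (2012). On the estimation of transfer
functions, regularizations and Gaussian processes---revisited.
\emph{Automatica}, 48, 1525--1535.

\bibitem[Derezi\'nski et~al.(2020)]{Derezinski2020}
Derezi\'nski, M., Khanna, R., \& Mahoney, M.~W. (2020). Improved guarantees and
a multiple-descent curve for column subset selection and the Nystr\"om method.
In \emph{Advances in Neural Information Processing Systems 33}.

\bibitem[Fujimoto et~al.(2018)]{Fujimoto2018b}
Fujimoto, Y., Maruta, I., \& Sugie, T. (2018). Input design for kernel-based
system identification from the viewpoint of frequency response.
\emph{IEEE Transactions on Automatic Control}, 63, 3075--3082.

\bibitem[Fujimoto and Sugie(2018)]{Fujimoto2018a}
Fujimoto, Y., \& Sugie, T. (2018). Informative input design for kernel-based
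system identification. \emph{Automatica}, 89, 37--43.

\bibitem[Gerencs\'er et~al.(2017)]{Gerencser2017}
Gerencs\'er, L., Hjalmarsson, H., \& Huang, L. (2017). Adaptive input design
for LTI systems. \emph{IEEE Transactions on Automatic Control}, 62, 2390--2405.

\bibitem[Goldberg and Jerrum(1995)]{Goldberg1995}
Goldberg, P.~W., \& Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18, 131--148.

\bibitem[Haber et~al.(2008)]{Haber2008}
Haber, E., Horesh, L., \& Tenorio, L. (2008). Numerical methods for
experimental design of large-scale linear ill-posed inverse problems.
\emph{Inverse Problems}, 24, 055012.

\bibitem[Karp(1972)]{Karp1972}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations} (pp.~85--103). Plenum Press.

\bibitem[Lueker(1998)]{Lueker1998}
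Lueker, G.~S. (1998). Exponentially small bounds on the expected optimum of the
partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12,
51--62.

\bibitem[Mu and Chen(2018)]{Mu2018}
Mu, B., \& Chen, T. (2018). On input design for regularized LTI system
identification: Power-constrained input. \emph{Automatica}, 97, 327--338.
Section and remark numbers refer to arXiv:1708.05539.

\bibitem[Mu et~al.(2022)]{Mu2022}
Mu, B., Chen, T., Kong, H., Jiang, B., Wang, L., \& Wu, J. (2022). On
embeddings and inverse embeddings of input design for regularized system
identification. \emph{arXiv:2209.13152}.

\bibitem[Nikolov et~al.(2019)]{Nikolov2019}
Nikolov, A., Singh, M., \& Tantipongpipat, U. (2019). Proportional volume
sampling and approximation algorithms for $A$-optimal design. In
\emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Pensia et~al.(2020)]{Pensia2020}
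Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., \& Papailiopoulos, D.
(2020). Optimal lottery tickets via subset sum: Logarithmic
over-parameterization is sufficient. In \emph{Advances in Neural Information
Processing Systems 33}.

\bibitem[Pillonetto and De~Nicolao(2010)]{Pillonetto2010}
Pillonetto, G., \& De~Nicolao, G. (2010). A new kernel-based approach for linear
system identification. \emph{Automatica}, 46, 81--93.

\bibitem[Pillonetto et~al.(2014)]{Pillonetto2014}
Pillonetto, G., Dinuzzo, F., Chen, T., De~Nicolao, G., \& Ljung, L. (2014).
Kernel methods in system identification, machine learning and function
estimation: A survey. \emph{Automatica}, 50, 657--682.

\bibitem[Rojas et~al.(2007)]{Rojas2007}
Rojas, C.~R., Welsh, J.~S., Goodwin, G.~C., \& Feuer, A. (2007). Robust optimal
experiment design for system identification. \emph{Automatica}, 43, 993--1008.

\bibitem[Warren(1968)]{Warren1968}
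Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133, 167--178.

\end{thebibliography}

\end{document}
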